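# Public Good Provision with a Hierarchy of Governors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the public good game of Anwar, Matros and SenGupta when the Governor remits the fund to another Governor instead of spending it. There are $L$ layers above the local one, each superior has $d$ subordinates, and every Governor values her reputation enough to meet expectations whenever she can. If citizens contribute with a common probability $p$, the probability of remittance evolves across layers by a chaotic map. For almost every $p$, as $L$ grows, more than half of the fund is lost per layer on geometric average, whatever the number of audits. For almost every $p$, a citizen's marginal benefit from contributing vanishes exponentially if $d\le6$ and grows exponentially if $d\ge7$. When penalties alone do not deter shirking, symmetric mixed equilibria become exponentially numerous and dense in $(0,1)$ if $6\le d\le9$. For every other $d$ they leave each compact subset of $(0,1)$.

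**Keywords:** Public goods; Embezzlement; Hierarchy; Span of control; Psychological game theory.

**JEL Codes:** C72, D73, H41

## 1. Introduction

Public money usually passes through several offices before it is spent, and each can divert it (Reinikka & Svensson, 2004). Anwar, Matros and SenGupta (2022), henceforth AMS, show that a single intermediary can be disciplined by expectations. Their Governor delivers the expected fund if she has collected that much, and keeps everything otherwise. This makes citizens pivotal and can sustain full contribution without penalties. What happens to the mechanism when the Governor has a Governor of her own?

This paper stacks the AMS game. Districts collect contributions and audit citizens as in the original model. Local Governors report to superiors, who report to their own superiors, and the Governor at the top provides the public good. The number $d$ of subordinates per superior is the *span of control*. All Governors have the AMS preferences and are sufficiently reputation-sensitive, and citizens play symmetrically.

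We obtain three results for tall hierarchies. First, for almost every contribution probability, the share of the fund surviving a layer has a long-run geometric average between $\sqrt3/4$ and $1/2$. This average depends only on $d$. Second, the critical span is seven: for almost every contribution probability, depth destroys the benefit from contributing if $d\le6$ and amplifies it without bound if $d\ge7$. With low penalties, this determines whether full contribution withstands small mistakes. Third, again with low penalties, mixed equilibria fill the unit interval for exactly four spans, $d=6,7,8,9$.

The closest work is AMS, whose model is the case $L=0$. We take from them the district game, the Governor's threshold rule and the continuity of the pivot probability. Their preferences belong to psychological game theory (Battigalli & Dufwenberg, 2009). In experiments, Attanasi et al. (2019) find guilt aversion among intermediaries, and Makowsky and Wang (2018) find that embezzlement rises with the number of levels.

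Our question also belongs to the literature on loss of control in hierarchies. Williamson (1967) assumes a fixed loss per layer, while Calvo and Wellisz (1978) and Bac (1996) study supervision. Here the loss per layer is derived from expectations, and it is narrow spans that undermine incentives.

Iterated binomial tails are familiar from reliability theory and hierarchical voting (Moore & Shannon, 1956; Galam, 1986). There the threshold is fixed and typical orbits converge. Our threshold moves with the mean, which makes the map expanding. The probability that a binomial variable reaches its mean has been bounded by Greenberg and Mohri (2014) and Wiklund (2023), but we know of no study of its iterates. Our main tools come from Hoeffding (1956) and Lasota and Yorke (1973).

Section 2 sets out the hierarchy and Section 3 gives an example. Section 4 derives the leakage rate and the critical span. Section 5 treats mixed equilibria and Section 6 concludes. The appendices contain the proofs.

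## 2. The Model

Fix integers $N\ge2$, $1\le k<N$, $d\ge2$ and $L\ge0$, and put $n=N-k$. There are $d^L$ districts, each with $N$ citizens and a Governor of level $0$. A Governor of level $l\in\{1,\dots,L\}$ has $d$ subordinates of level $l-1$.

**Stage 1: Contributions.** Citizens simultaneously decide whether to pay one unit into their district's fund.

**Stage 2: Audits.** Independently in each district, $k$ citizens are drawn uniformly without replacement. An audited shirker pays his unit into the fund and bears a deadweight penalty $z\ge0$.

**Stage 3: Remittances.** Governors move in order of level. Each observes only her own fund $X$, passes on $g\in[0,X]$ and keeps the rest. A superior's fund is the sum of her subordinates' remittances. What the top Governor passes on becomes the public good.

**Citizens.** A citizen receives $a\in(0,1)$ times the public good, less his payment and any penalty.

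**Governors.** A Governor of level $l$ receives
$$X-g-\sigma_l\,\mathbf 1\{g<\tau_l\},$$
where $\tau_l$ is the expected size of her fund under the strategy profile. We assume throughout that $\sigma_l>Nd^l$. Her reputational stake thus exceeds the largest fund she could hold, as in the efficient equilibrium of AMS.

**Beliefs and equilibrium.** Following AMS, expectations are correct and stay fixed when a player deviates. In a symmetric subgame perfect equilibrium (SSPE), all citizens contribute independently with the same probability $p$. The net cost of contributing is
$$C=1-\frac{kz}{N-k}.$$
We call the penalty *low* if $C>0$, so that it does not deter shirking by itself. "Almost every" refers to Lebesgue measure.

## 3. Illustrative Example ($N=2$, $k=1$, $d=2$)

Let $q_l$ be the probability that a level-$l$ Governor remits. For $p>0$, a local Governor meets expectations exactly when her unaudited citizen contributes, so $q_0=p$. A superior expects $2q_l$ remittances. She therefore needs one if $q_l\le1/2$ and both otherwise.

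**Observation 1.** *In this example, $q_{l+1}=1-(1-q_l)^2$ if $q_l\le1/2$, and $q_{l+1}=q_l^2$ if $q_l>1/2$.*

For $p=0.99$ we obtain the following rounded values.

| Level $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $q_l$ | .99 | .98 | .96 | .92 | .85 | .72 | .53 | .28 | .48 | .73 |
| Surviving share $q_0\cdots q_l$ | .99 | .97 | .93 | .86 | .73 | .53 | .28 | .08 | .04 | .03 |

*Intuition.* Reliable subordinates create expectations that a single failure disappoints. Unreliable subordinates create expectations that are easy to meet. Reliability is therefore pushed away from both $0$ and $1$.

## 4. Analysis

We first solve for the Governors' behavior, then describe its long-run statistics, and finally turn to the citizens.

Write $b(j;d,q)=\binom dj q^j(1-q)^{d-j}$. For $q\in(0,1]$ and $j=\lceil dq\rceil$, define the *remittance map* and the *incentive multiplier*
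$$T_d(q)=\Pr\{\mathrm{Bin}(d,q)\ge j\},\qquad M(q)=j\,b(j;d,q)=q\,T_d'(q).$$
Let $D_L(p)$ be expected provision divided by expected total collections. Let $B_L(p)$ be the increase in expected provision caused by an unaudited citizen's contribution, with expectations held fixed.

**Lemma 1 (Recursion).** *Let $p\in(0,1]$. A level-$l$ Governor passes on $\tau_l$ if $X\ge\tau_l$, and nothing otherwise. She remits with probability $q_l$, where $q_0=T_n(p)$ and $q_{l+1}=T_d(q_l)$. Moreover,*
$$D_L(p)=\prod_{l=0}^{L}q_l,\qquad B_L(p)=B_0(p)\prod_{l=0}^{L-1}M(q_l),\tag{1}$$
*where $B_0(p)=(k+np)\,b(\lceil np\rceil-1;n-1,p)$. The payoff gain from contributing is $n/N$ times*
$$f_L(p)=aB_L(p)-C.$$

The function $f_0$ is the Net Gain function of AMS. The next lemma shows that almost all orbits of $T_d$ share one non-atomic long-run distribution.

**Lemma 2 (Long-run distribution).** *For every $d\ge2$, $T_d$ has a unique absolutely continuous invariant probability measure $\mu_d$. It is carried by $[1/4,3/4]$ and is symmetric about $1/2$. For every continuous $\varphi$ on $(0,1)$ and almost every $p$,*
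$$\frac1L\sum_{l<L}\varphi(q_l)\longrightarrow\int\varphi\,d\mu_d .$$

Lemma 2 is proved in Appendix A. Lemma 1 and the propositions are proved in Appendix C.

### 4.1 Leakage

**Proposition 1 (Leakage per layer).** *There is a constant $s_d\in[\sqrt3/4,1/2)$, depending only on $d$, such that $D_L(p)^{1/L}\to s_d$ for almost every $p$. As $d\to\infty$, $s_d\to1/2$.*

*Intuition.* Better compliance and more audits raise expectations along with the fund. They affect the starting point of the orbit, which is eventually forgotten.

### 4.2 The Critical Span

**Proposition 2 (Critical span).** *There is a constant $\rho_d>0$, depending only on $d$, such that $B_L(p)^{1/L}\to\rho_d$ for almost every $p$. It satisfies*
$$\rho_d<1\ \text{ for }2\le d\le6,\qquad \rho_d>1\ \text{ for }d\ge7,$$
*and $\rho_d=\sqrt{d/(2\pi)}\,(1+O(1/d))$.*

*Intuition.* A new layer multiplies the amount at stake by about $d/2$. It multiplies the pivot probability by about $\sqrt{2/(\pi d)}$, the square-root law of Penrose (1946). The product crosses one at $d=2\pi$. This approximation cannot decide the close case $d=6$, which is settled in Appendix B.

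At $p=1$ we have $B_L(1)=Nd^L$, so full contribution is an SSPE for every span once $L$ is large. Now suppose that each intended contribution independently turns into shirking with probability $\varepsilon\in(0,1)$, and that expectations allow for this. It is an equilibrium for all citizens to intend to contribute exactly when $f_L(1-\varepsilon)\ge0$. Proposition 2 gives the following.

**Corollary 1 (Mistakes).** *Suppose the penalty is low. For almost every $\varepsilon$ and all sufficiently large $L$, intended full contribution is an equilibrium if $d\ge7$ and is not an equilibrium if $d\le6$.*

## 5. Mixed-Strategy SSPE

The mixed SSPE are the zeros of $f_L$ in $(0,1)$. Locating them requires control of the exceptional orbits that Proposition 2 ignores.

**Proposition 3 (Location of mixed equilibria).** *Suppose the penalty is low.*

*(a) If $d\le5$, then $B_L\to0$ uniformly on compact subsets of $(0,1)$.*

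*(b) If $d\ge10$, then $B_L\to\infty$ uniformly on compact subsets of $(0,1)$.*

*In both cases, a given compact subset of $(0,1)$ contains no mixed SSPE once $L$ is large.*

*(c) If $6\le d\le9$, there is $\gamma_d>1$ such that every open interval in $(0,1)$ contains at least $\gamma_d^L$ mixed SSPE for all sufficiently large $L$. Every such interval also contains a point where $B_L\to0$ and a point where $B_L\to\infty$.*

*Intuition.* For the four intermediate spans, the map has one cycle that weakens incentives and another that strengthens them. Tiny changes in $p$ change the time spent near each, and the two effects can be balanced in exponentially many ways.

In particular, "almost every $\varepsilon$" in Corollary 1 can be replaced by "every $\varepsilon$" exactly when $d\notin\{6,7,8,9\}$.

## 6. Conclusion

A Governor who meets expectations whenever she can is a perfect conduit only under perfect compliance. At almost every other compliance rate, a tall hierarchy of such Governors loses more than half of its fund per layer on geometric average. Whether the benefit from contributing survives depends on the span of control, and the dividing line falls between six and seven.

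These results are asymptotic in depth. They assume symmetric play, a common span, step-loss reputation costs and a per capita return that does not fall with population. Unequal spans and congestible public goods remain open.

## Appendix A: The Remittance Map

Write $T=T_d$. *Branch $j$* is the interval $((j-1)/d,j/d]$, and the *break points* are $j/d$ for $1\le j<d$. Every numerical bound below comes from evaluating an explicit formula at the stated point.

**Slope.** On branch $j$ we have $T'(q)=d\,b(j-1;d-1,q)$, which is log-concave. Its two one-sided limits at $j/d$ both equal $d\,b(j;d,j/d)$, as in Lemma 3 of AMS. We therefore regard $T'$ as continuous on $[0,1]$. Since $b(j;d,q)$ increases for $q\le j/d$, the function $M$ is continuous and strictly increasing.

On branch $j$, the number $j-1$ is a mode of $\mathrm{Bin}(d-1,q)$, which takes $d$ values. Hence $T'\ge1$, with equality only for $d=2$ and $q=1/2$. In that case the one-sided images of $1/2$ are $1/4$ and $3/4$. Thus $\inf(T^2)'>1$ for every $d$.

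**Symmetry.** Away from break points, $T(1-q)=1-T(q)$. Consequently $T'(1-q)=T'(q)$, and
$$\frac{M(1-q)}{M(q)}=\frac{1-q}{q},\qquad H(q):=\sqrt{M(q)M(1-q)}=\sqrt{q(1-q)}\;T'(q).\tag{2}$$

**Images of branches.** Put $u_j=\Pr\{\mathrm{Bin}(d,j/d)>j\}$. For $2\le j<d$, branch $j$ maps onto $(u_{j-1},1-u_{d-j}]$. The numbers $c_m=\Pr\{\mathrm{Bin}(2m,1/2)>m\}$ increase to $1/2$, and
$$c_1,\dots,c_5=\tfrac14,\ \tfrac5{16},\ \tfrac{11}{32},\ \tfrac{93}{256},\ \tfrac{193}{512}.$$

Hoeffding (1956, Theorem 4) proves that if a sum $Y$ of $t$ independent Bernoulli variables has integer mean $j$, then $\Pr\{Y>j\}\le\Pr\{\mathrm{Bin}(t,j/t)>j\}$. Padding a binomial variable with sure successes and failures, as in Anderson and Samuels (1967) and Wiklund (2023), gives
$$c_{\min(j,d-j)}\le u_j\le c_{\max(j,d-j)}\qquad(1\le j<d).\tag{3}$$
In particular, for $m\ge1$,
$$m/d<q\le1-m/d\quad\Longrightarrow\quad c_m\le T(q)\le1-c_m.\tag{4}$$

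**Absorbing intervals.** Call an interval *absorbing* if $T$ maps it into itself and the orbits from any compact subset of $(0,1)$ enter it within a bounded time. On the first branch, $3q/2\le T(q)\le3/4$, and the mirror inequalities hold on the last branch. Together with (4), this shows that $Z=[1/4,3/4]$ is absorbing.

Evaluating $T$ at the ends of the branches within $Z$ gives two smaller absorbing intervals: $[0.317,0.683]$ for $d=5$, and $[233/729,496/729]$ for $d=6$.

**Lemma 3.** *On $Z$ we have $H<1$ if $d\le5$ and $H>1$ if $d\ge7$. Uniformly on $Z$, $H=\sqrt{d/(2\pi)}\,(1+O(1/d))$.*

*Proof.* On branch $j$, $\log H$ is concave with derivative $(j-\frac12-dq)/(q(1-q))$. Its maximum is at $(j-\frac12)/d$. Up to symmetry, the branch maxima of $H$ are bounded as follows.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Upper bounds | .65 | .78, .75 | .89, .86 | .99, .95, .94 |

By concavity, lower bounds need only be checked at endpoints. For $d=7$ it suffices that $H(1/4)>1.07$, $H(2/7)>1.007$ and $H(3/7)>1.017$.

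Stirling's formula, with remainders $0<r_m<1/(12m)$, gives
$$H(j/d)=\sqrt{d/(2\pi)}\;\exp(r_d-r_j-r_{d-j}).\tag{5}$$
For $d\ge8$, the logarithm of (5) exceeds $0.12-\frac1{12}-\frac1{84}>0$. The asymptotic statement follows from (5), because $(\log H)'$ is bounded on $Z$ uniformly in $d$. ∎

A *descendant* of an open interval $I$ is an interval $T^m(I')$, where $I'\subset I$ is an open interval and none of $I',\dots,T^{m-1}(I')$ contains a break point. For $d=6,7,8,9$ put
$$\kappa=0.345,\ 0.347,\ 0.39,\ 0.37\quad\text{respectively},\qquad K=[\kappa,1-\kappa].$$
The next argument adapts the interval-growth method of Li and Yorke (1978).

**Lemma 4.** *For each $d$ there is a point $x_d$ such that every open interval in $(0,1)$ has a descendant containing $x_d$. If $6\le d\le9$, every open interval has a descendant containing $K$.*

*Proof.* After passing to a descendant, we may assume that $I$ lies in the smallest absorbing interval listed above. If a descendant contains a fixed point interior to a branch, expansion yields a later descendant equal to the image of that whole open branch. We use this for $d=6,7,9$.

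*Cases $d=2,4$.* The only break point interior to $Z$ is $x_d=1/2$. If no descendant contained it, lengths would grow without bound.

*Case $d\ge7$.* By Lemma 3, $\min_ZT'\ge2\min_ZH>2$. An interval with at most one break point therefore has a descendant longer by a fixed factor. So some descendant contains two consecutive break points, and a further one equals $(u_{j-1},1-u_{d-j})$ for some $j$. By (3), this contains $x_d=1/2$.

For $d=8$ it contains $(c_5,1-c_5)\supset K$. For $d=7,9$, the point $1/2$ is fixed. The image of its branch contains $K$, because $u_3<0.347$ for $d=7$ and $u_4<0.366$ for $d=9$.

In the remaining cases, let $\ell>0$ be the supremum of the lengths of the descendants of $I$. Let $\theta<1$ be the reciprocal of the minimum slope. A descendant without break points has length at most $\theta\ell$. If its image also has none, its length is at most $\theta^2\ell$.

*Case $d=3$.* Here $\theta=3/4$. Suppose no descendant contains $x_3=1/3$. A descendant to the right of $2/3$ maps below $1/2$, so its length is at most $\theta^2\ell$.

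If a descendant contains $2/3$, the image of its left piece has right endpoint $20/27$. This image cannot contain $2/3$, since $T((2/3,20/27))$ contains $1/3$. It thus lies to the right of $2/3$, and the left piece has length at most $\theta^3\ell$. Hence $\ell\le(\theta^2+\theta^3)\ell=\frac{63}{64}\ell$, a contradiction.

*Case $d=5$.* Here $\theta=1/1.728$. Suppose no descendant contains $x_5=2/5$. A piece to the right of $3/5$ maps below $T(0.683)<0.494$, so its image has no break point. Hence $\ell\le(\theta+\theta^2)\ell<\ell$, a contradiction.

*Case $d=6$.* Here $\theta=8/15$. Since $T(0.345)<0.345$ and $T(0.35)>0.35$, there are fixed points $q_-\in(0.345,0.35)$ and $q_+=1-q_-$. Suppose no descendant contains either. Then each descendant has at most one break point.

If that point is $1/2$, the right piece maps into $(11/32,q_-)$. If it is $1/3$, the left piece maps into $(0.62,0.65)$. The case $2/3$ is symmetric. In each case one piece has an image without break points, so $\ell\le(\theta+\theta^2)\ell<\ell$, a contradiction.

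Some descendant therefore contains $q_-$ or $q_+$. The images of their open branches are $(233/729,21/32)$ and $(11/32,496/729)$, and both contain $K$. Take $x_6=1/2$. ∎

*Proof of Lemma 2.* Let $Ph(y)=\sum_{T(x)=y}h(x)/T'(x)$. We use Theorems 1 and 3 of Lasota and Yorke (1973). They apply to an interval map with finitely many $C^2$ branches, absolute slope bounded away from zero, and an iterate whose absolute slope has infimum above one. For every density $h_0$, the averages $t^{-1}\sum_{i<t}P^ih_0$ then converge in $L^1$ to an invariant density of bounded variation. In particular, invariant densities exist and all have bounded variation.

Suppose there were two. The positive and negative parts of their difference are invariant, because $P$ is positive and preserves integrals. Each part has bounded variation and is therefore positive almost everywhere on some interval. By invariance, it is positive almost everywhere on every descendant of that interval. Lemma 4 makes both parts positive near $x_d$, which is impossible.

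Thus $\mu_d$ is unique, and hence ergodic. Its reflection is also invariant, so it is symmetric. It is carried by every absorbing interval.

Let $E$ be the set of $q_0$ for which the stated convergence fails. Birkhoff's theorem gives $\mu_d(E)=0$, and $T(E)\subset E$. If $E$ had positive Lebesgue measure, starting from $h_0=\mathbf 1_E/|E|$ would produce an invariant density carried by $E$, contradicting uniqueness. Finally, preimages of null sets under $p\mapsto T_n(p)$ are null. ∎

## Appendix B: The Case $d=6$

For $d=6$, the function $H$ takes values on both sides of one. We therefore need an estimate of the invariant density.

**Lemma 5.** $\int\log H\,d\mu_6<0$.

*Proof.* **Folding.** By symmetry, $y=|2q-1|$ evolves under a map $U$ of $[0,\bar y]$, where $\bar y=263/729$. Let $h$ be the density of $y$ under $\mu_6$. It has bounded variation.

On $(0,1/3]$ we have $U=|F|$, where
$$F(y)=2T\!\left(\tfrac{1+y}2\right)-1,\qquad F(0+)=-\tfrac5{16},\qquad F'(y)=\tfrac{15}8(1+y)^3(1-y)^2 .$$
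The slope rises from $15/8$ to $2.0736$ at $y=1/5$, and then falls to $160/81$ at $y=1/3$. On $(1/3,\bar y)$, $|U'|$ rises from $160/81$ to less than $2.06$. There $U$ decreases from $217/729$ and stays positive.

**First returns.** Put $\eta=5/16$ and $J=(0,\eta)$. Direct evaluation gives
$$0.3193<F(\eta)<0.31932,\qquad F^2(\eta)<0.333<\tfrac13<F^3(\eta),\qquad F^{-1}(\eta)>\tfrac15 .$$
The first-return map $R$ of $U$ to $J$ therefore has four monotone branches. Two partition $(0,F^{-1}(\eta))$, return in one step, and map onto $J$. The other two climb past $1/3$ and return in four and five steps.

Let $w=1/|R'|$, so that $w\le8/15$. The total variation of $w$ on the first two branches is at most
$$\tfrac8{15}+\tfrac{81}{160}-\tfrac2{2.0736}<0.076 .$$

On the branch with return time $t\in\{4,5\}$, we have $w\le(81/160)^t$. This branch and its first $t-1$ images are disjoint subintervals of $[1/5,\bar y]$. The variation of $\log w$ on it is thus at most that of $\log|U'|$ on $[1/5,\bar y]$, which is below $2\log(2.0736\cdot81/160)<0.1$. So the variation of $w$ on this branch is at most $0.1\,(81/160)^t$.

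**Variation of the density.** Take a right-continuous version of $h$, and let $A$ and $V$ be its supremum and variation on $J$. Almost every orbit visits $J$, so $A>0$.

The restriction of $h$ to $J$ is invariant under $R$. It is therefore the sum, over the four branches, of $(wh)\circ R^{-1}$ extended by zero outside the image of the branch. On each branch,
$$\operatorname{Var}(wh)\le\tfrac8{15}\operatorname{Var}(h)+A\operatorname{Var}(w).$$
Extension by zero adds nothing for the first two branches, and at most $2A\sup w$ for each of the others. Hence
$$V\le\tfrac8{15}V+A\left[0.076+2.1\left(\left(\tfrac{81}{160}\right)^4+\left(\tfrac{81}{160}\right)^5\right)\right]\le\tfrac8{15}V+0.284A,$$
which gives $V\le0.61A$.

**The integral.** For $y\le1/3$ we have $H=\frac{15}{16}(1+y)^{7/2}(1-y)^{5/2}$. The derivative of $\log H$ in $y$ is $(1-6y)/(1-y^2)$, and $\log H<0.0192$ at $y=1/6$. Integrating from $1/6$ gives
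$$\log H\le\psi(y):=0.0192-3\left(y-\tfrac16\right)^2 .$$
In particular, $\log H<0$ on $[\eta,1/3]$. For $y>1/3$ we have $H\le\frac12\sqrt{8/9}\cdot2.06<1$. It remains to show that $\int_J\psi h<0$.

Let $\Psi(y)=\int_0^y\psi$. Evaluating $\Psi$ at $\eta$ and at the zeros $1/6\pm0.08$ of $\psi$ shows that
$$\Psi(\eta)<-0.00173,\qquad |\Psi|<0.00246,\qquad|\Psi(\eta)-\Psi|<0.00246\quad\text{on }J.$$
For a continuity point $y_0\in J$ of $h$, integration by parts gives
$$\int_J\psi h=h(y_0)\Psi(\eta)-\int_0^{y_0}\Psi\,dh+\int_{y_0}^{\eta}\bigl(\Psi(\eta)-\Psi\bigr)\,dh .$$
Letting $h(y_0)$ approach $A$, we obtain
$$\int_J\psi h\le(-0.00173+0.00246\cdot0.61)\,A<0.\qquad∎$$

## Appendix C: Proofs

*Proof of Lemma 1.* Any $g\in(0,\tau_l)$ is worse for the Governor than $0$, and any $g>\tau_l$ is worse than $\tau_l$. Since $\sigma_l>\tau_l$, she chooses $\tau_l$ whenever it is feasible.

A local fund is distributed as $k+\mathrm{Bin}(n,p)$, so $\tau_0=k+np$ and $q_0=T_n(p)$. Disjoint subtrees are independent, so a fund at level $l+1$ is distributed as $\tau_l\,\mathrm{Bin}(d,q_l)$. Thus $\tau_{l+1}=dq_l\tau_l$ and $q_{l+1}=T(q_l)$. Dividing expected provision $\tau_Lq_L$ by $d^L\tau_0$ gives $D_L$.

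An unaudited citizen changes provision, by the amount $\tau_L$, exactly when he changes the decision of every Governor above him. He changes the local decision with probability $b(\lceil np\rceil-1;n-1,p)$. A change at level $l$ changes the next decision with probability $b(\lceil dq_l\rceil-1;d-1,q_l)=T'(q_l)/d$. These events involve disjoint sets of districts and are independent. Multiplying gives $B_L$.

Contributing gains $z$ if the citizen is audited and $aB_L-1$ otherwise. The average gain is $(n/N)f_L$. ∎

*Proof of Proposition 1.* By (1), Lemma 2 and symmetry, the limit exists and
$$\log s_d=\int\log q\,d\mu_d=\tfrac12\int\log\bigl(q(1-q)\bigr)\,d\mu_d .$$
On $Z$ we have $3/16\le q(1-q)\le1/4$, with equality on the right only at $1/2$. This gives the bounds. By (4), $\mu_d$ is carried by $[c_m,1-c_m]$ whenever $1\le m<d/4$, so $s_d\to1/2$. ∎

*Proof of Proposition 2.* By (1), (2) and Lemma 2, the limit exists and
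$$\log\rho_d=\int\log M\,d\mu_d=\int\log H\,d\mu_d .$$
Lemmas 3 and 5 give all the claims. ∎

*Proof of Proposition 3(a) and (b).* If $p$ ranges over a compact subset of $(0,1)$, then $q_0$ stays in such a subset, and $B_0$ is bounded above and away from zero. We may therefore discard boundedly many terms at either end of the product in (1).

It then suffices to split the orbit into blocks of bounded length on which the product of $M$ is uniformly below one for (a), or uniformly above one for (b). We repeatedly use that $M$ is increasing.

*Case $d=2$.* In $Z$, at most two consecutive terms exceed $1/2$. Any three consecutive terms give a product of at most $M(3/4)^2M(1/2)=81/128$.

*Case $d=3$.* A term $q\le2/3$ has $M\le8/9$. A larger term in $Z$ is followed by one below $1/2$, and the pair gives at most $M(3/4)M(1/2)=243/256$.

*Case $d=4$.* We have $T(q)\le q-3/256$ on $(1/2,3/4]$, and $T\le11/16$ on $[1/4,1/2]$. After a bounded time, each run of terms above $1/2$ therefore has at most three terms, bounded successively by $11/16$, $0.63$ and $0.53$. Its last term is below $0.62$, since $T(0.62)>1/2$.

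At these four points $M$ is below $1.22$, $1.12$, $0.84$ and $1.09$. Terms outside the runs have $M\le0.75$. A run together with the following term gives at most
$$0.75\max\{1.09,\ 1.22\cdot1.09,\ 1.22\cdot1.12\cdot0.84\}<0.998 .$$

*Case $d=5$.* We work in $[0.317,0.683]$. A term $q\le0.54$ has $M\le M(0.54)<1$. Since $T^2(0.54)>0.6$, a block starting above $0.54$ begins with at most two terms in $(0.54,0.6]$, where $M<1.04$. Next comes a term $q>0.6$, where $M<1.38$.

If $T(q)\le0.4$, then $q<0.64$ and $M(q)<1.21$. Since $M(0.4)<0.7$, ending the block at $T(q)$ gives at most $1.04^2\cdot1.21\cdot0.7<1$.

Otherwise $0.4<T(q)<0.494$. The orbit then moves away from the fixed point $1/2$ and falls to $0.4$ or below within a bounded time. Its last term above $0.4$ is below $0.45$, where $M<0.83$. Ending the block at the next term gives at most $1.04^2\cdot1.38\cdot0.83\cdot0.7<1$.

For $d\ge10$, applying (4) with $m=2$ and then $m=3$ shows that $[11/32,21/32]$ is absorbing. We work in this interval.

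*Case $d=10$.* A term $q\ge0.4$ has $M>1.003$. A smaller term has $M>M(1/3)>0.91$, and is followed by a term above $T(1/3)>0.44$. Since $M(0.44)>1.14$, the pair gives more than $1.03$.

*Case $d=11$.* Since $u_4>4/11+0.004$, we have $T(q)>q+0.004$ on branch 5. Elsewhere in the interval $T>3/8$, because $T(1/3)>1/2$, $u_5,u_6\ge c_5$ and $u_7>0.38$. After a bounded time all terms exceed $3/8$, and $M(3/8)>1.02$.

*Case $d\ge12$.* Applying (4) with $m=4$ shows that $[93/256,163/256]$ is absorbing. This interval lies in $[4/d,1-4/d]$. There, (2), (5) and log-concavity give
$$M=H\sqrt{\tfrac q{1-q}}\ge\sqrt{\tfrac{12}{2\pi}}\;e^{-1/32}\sqrt{\tfrac{93}{163}}>1.01.\qquad∎$$

*Proof of Proposition 3(c).* **Two cycles.** Let $\lambda_j$ be the inverse of $T$ on branch $j$. Define two inverse branches $\alpha,\beta$ of $T^r$ as follows.

| $d$ | $r$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| 6 | 1 | $\lambda_3$ | $\lambda_4$ |
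| 7 | 3 | $\lambda_3\lambda_4^2$ | $\lambda_4^3$ |
| 8 | 1 | $\lambda_4$ | $\lambda_5$ |
| 9 | 2 | $\lambda_4\lambda_5$ | $\lambda_5^2$ |

These are increasing contractions of $K$ into itself, and their images lie in different branches. The inclusions follow from the branch images in Lemma 4 and these inequalities:

- for $d=6,8$: $T(\kappa)<\kappa$;
- for $d=7$: $T(0.347)<0.465$ and $T(0.465)<3/7$;
- for $d=9$: $T(0.37)<4/9$.

Put $S_\alpha(x)=\sum_{l<r}\log M(T^l\alpha x)$, and define $S_\beta$ likewise. Both are increasing and Lipschitz on $K$. Let $x_\alpha,x_\beta$ be the fixed points, and set $\Delta_\alpha=S_\alpha(x_\alpha)$ and $\Delta_\beta=S_\beta(x_\beta)$. We claim that
$$\Delta_\alpha<0<\Delta_\beta,\qquad\Delta_\beta-\Delta_\alpha<\log\frac{1-\kappa}{\kappa}.\tag{6}$$

For $d=6,8$, we have $x_\beta=1-x_\alpha$ and $x_\alpha>\kappa$, so the last inequality follows from (2). For $d=6$, the signs follow from $x_\alpha<0.35$ and $M(0.35)<1<M(0.65)$. For $d=8$, $T(0.4)>0.4$ gives $x_\alpha<0.4$, and $M(0.4)<1<M(1/2)$.

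For $d=7$, iteration of $T$ gives, to four decimals,
$$0.35\to0.4677\to0.4297\to0.3492,\qquad0.351\to0.4700\to0.4346\to0.3594 .$$
Thus $x_\alpha\in(0.35,0.351)$. Evaluating $M$ along these two orbits gives $0.71<e^{\Delta_\alpha}<0.75$. Also $e^{\Delta_\beta}=(35/32)^3$, so $e^{\Delta_\beta-\Delta_\alpha}<1.85<0.653/0.347$.

For $d=9$,
$$0.372\to0.4466\to0.3707,\qquad0.3725\to0.4479\to0.3736 .$$
Thus $x_\alpha\in(0.372,0.3725)$ and $0.98<e^{\Delta_\alpha}<0.997$. Also $e^{\Delta_\beta}=(315/256)^2$, so $e^{\Delta_\beta-\Delta_\alpha}<1.55<0.63/0.37$. This proves (6).

**Prescribing the orbit.** Fix an open interval $I\subset(0,1)$, and shrink it so that $T_n$ is smooth on it. Lemma 4 gives an integer $m$ and a smooth injection $\xi:K\to I$ such that $q_m(\xi x)=x$, with $q_0,\dots,q_m$ smooth in $x$. By (1) and (6), $B_L(\xi x_\alpha)\to0$ and $B_L(\xi x_\beta)\to\infty$.

When $r>1$, composing $\xi$ with the inverse of the middle branch raises $m$ by one. We may therefore treat each residue class of $L$ modulo $r$ separately, and assume that $r$ divides $L-m-1$.

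Let $\zeta$ be any composition of $v$ maps from $\{\alpha,\beta\}$. For $L=m+r(v+i+j)+1$ and $x\in K$, put
$$p(x)=\xi\,\zeta\,\alpha^i\beta^j(x),\qquad G_\zeta(x)=\log B_{m+rv}(\xi\zeta x).$$
By (1),
$$\log B_L(p(x))=G_\zeta(\alpha^i\beta^jx)+\sum_{t<i}S_\alpha(\alpha^t\beta^jx)+\sum_{t<j}S_\beta(\beta^tx)+\log M(x),$$
which is continuous in $x$.

Because $\alpha$ and $\beta$ contract, the functions $G_\zeta$ share a Lipschitz constant. They also satisfy $|G_\zeta|\le\Gamma v+O(1)$, where $\Gamma=\max_K\max(|S_\alpha|,|S_\beta|)$. Hence, as $i,j\to\infty$, uniformly in $\zeta$ and $x$,
$$\log B_L(p(x))=\Theta_\zeta+i\Delta_\alpha+j\Delta_\beta+W(x)+o(1),\tag{7}$$
where
$$\Theta_\zeta=G_\zeta(x_\alpha)+\sum_{t\ge0}\bigl(S_\alpha(\alpha^tx_\beta)-\Delta_\alpha\bigr),\qquad W(x)=\log M(x)+\sum_{t\ge0}\bigl(S_\beta(\beta^tx)-\Delta_\beta\bigr).$$
Both series converge geometrically. Every term of $W$ is increasing, so (2) and (6) give
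$$W(1-\kappa)-W(\kappa)>\Delta_\beta-\Delta_\alpha.\tag{8}$$

**Balancing.** Choose $\delta>0$, depending only on $d$, such that
$$2\Gamma\delta<(1/r-\delta)\min(-\Delta_\alpha,\Delta_\beta),$$
and take $v=\lfloor\delta L\rfloor$. This fixes $i+j$. As $j$ varies, $i\Delta_\alpha+j\Delta_\beta$ runs from $(i+j)\Delta_\alpha$ to $(i+j)\Delta_\beta$ in steps of $\Delta_\beta-\Delta_\alpha$. For large $L$ and each $\zeta$, we can thus choose $j$ with
$$\left|\Theta_\zeta+i\Delta_\alpha+j\Delta_\beta+\frac{W(\kappa)+W(1-\kappa)}2-\log\frac Ca\right|\le\frac{\Delta_\beta-\Delta_\alpha}2 .$$
By the choice of $\delta$, both $i$ and $j$ then grow linearly in $L$, uniformly in $\zeta$.

Equations (7) and (8) now give $f_L(p(\kappa))<0<f_L(p(1-\kappa))$ for all large $L$. By continuity, $\xi\zeta(K)$ contains a zero of $f_L$. The $2^{\lfloor\delta L\rfloor}$ sets $\xi\zeta(K)$ are disjoint subsets of $I$, so the claim holds with $\gamma_d=2^{\delta/2}$. ∎
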